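\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\bk}{\mathbf k}
\newcommand{\ft}{\mathfrak t}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sign}{sign}

\title{Existence of Best Max-Norm Approximations\\ to Finite Datasets by Sums of Real Exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
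Cabello S\'anchez, Fern\'andez Torvisco and Arias determined which admissible (roughly, decreasing and convex) datasets have a best approximation $ae^{kt}+b$ in the max-norm. We characterize existence for sums $b+\sum_{j=1}^m a_je^{k_jt}$ with real parameters, for every $m$, every weighted max-norm and every dataset with at least $2m+2$ observations. Given any closest element among the degenerate limits of these sums, existence is decided by an explicit test on its coefficients and residuals. For sums of decays ($a_j\ge0$, $k_j<0$), one convex problem gives the answer for all these $m$ at once. We also obtain an $m$-term version of the criterion for admissible datasets.
\end{abstract}

\section{Introduction}

This paper has two aims. The first is to characterize the datasets for which the error of a fit by $m$ exponentials and a constant attains its infimum. The second is to show that, when all the terms are decays, the question reduces to a convex problem.

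A dataset $(\ft,T)$ consists of nodes $t_1<\dots<t_n$ and values $T_1,\dots,T_n\in\R$. \emph{We assume throughout that $m\ge1$ and $n\ge 2m+2$.} We fix weights $w_i>0$ and measure the error of $f$ by
\[
E(f)=\max_{i} w_i\,|T_i-f(t_i)| .
\]
Let $\cE_m$ be the family of functions $b+\sum_{j=1}^m a_je^{k_jt}$ with real parameters, and let $\cD_m$ be the subfamily given by $a_j\ge0$, $k_j<0$. Both $\cE_0$ and $\cD_0$ consist of the constants. The elements of $\cE_m\setminus\cE_{m-1}$ are called \emph{proper}.

The paper is organized as follows. Section~\ref{s_signs} collects what we need about sign changes, and Section~\ref{s_limit} describes the limits of exponential sums. Section~\ref{s_general} settles the first aim and Section~\ref{s_decays} the second. Section~\ref{s_examples} contains three examples.

Our starting point is the main theorem of Cabello S\'anchez, Fern\'andez Torvisco and Arias~\cite{CFA}, which concerns $m=1$ and unit weights. They call a dataset admissible when its best line is decreasing and the extreme residuals of that line follow the pattern $+,-,+$. They prove that an admissible dataset has a best exponential approximation if and only if the following condition fails:
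\begin{itemize}
\item[$\spadesuit$] $T_1$ is the greatest value, and the second greatest value appears after the least one.
\end{itemize}
Their argument rests on the quasiconvexity of the error as a function of the single rate $k$. This was proved in~\cite{TAC}, where the one-term classification is already outlined. With several terms of arbitrary signs there can be more than one local best approximation among the sums and their limits~\cite{Br86}, so a different argument is needed. Our results are the following.

\begin{itemize}
\item The closure of $\cE_m$ in $\R^n$ consists of the proper sums and the \emph{limit cases}, in which terms disappear, rates collide, or rates reach $0$ or $\pm\infty$. A limit case $g$ is a function $g^\circ$ whose values may have been altered at some end nodes. Take \emph{any} limit case $g$ of least error. Then a proper best approximation exists if and only if $g^\circ$ passes the sign test of Definition~\ref{d_open}. If it fails the test, the only possible best approximation is $g^\circ$ itself (Theorem~\ref{t_main}). No shape condition is imposed on the data.

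\item Approximate $T$ from the closed convex cone generated by the constants and all decays. Give each rate in $(-\infty,0)$ weight $2$, give the limiting rates $0$ and $-\infty$ weight $1$, and let $G$ be a solution of least total weight $\nu$. Then a best approximation from $\cD_m$ exists if and only if $\nu\ge 2m$ or $G$ uses neither limiting rate (Theorem~\ref{t_convex}).

\item Admissibility and $\spadesuit$ have $m$-term versions. An $m$-admissible dataset has a best approximation from $\cE_m$ if and only if $\spadesuit_m$ fails (Theorem~\ref{t_spade}). The case $m=1$ is the theorem of~\cite{CFA}.
\end{itemize}

For $m\ge2$, finding the limit case in the first item is still a nonconvex problem, although one that always has a solution. We make no claim about its computational cost, nor about other norms.

\begin{Remark}
Much of our language comes from approximation on intervals. The alternation theorem for exponential sums is due to Rice~\cite{Ri}. Braess~\cite{Br67,Br86} proved uniqueness for positive sums, attached signs to multiple rates, and characterized local best approximations by alternants with a prescribed sign. Kammler~\cite{Ka} proved existence and uniqueness for completely monotonic functions. For finite sets, Rosman~\cite{Ro} and Braess~\cite{Br73} studied convergence as the nodes fill an interval, and Dunham~\cite{Du} studied nonexistence on subsets. Bukac~\cite{Bu} described the closure for $m=1$, with least squares in mind.

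General existence criteria such as that of Juki\'c~\cite{Ju} ask whether some point of the whole parameter space does as well as the limits. The main new step here, Proposition~\ref{p_necessary}, removes that search: if any sum beats a best limit case, the signs of that limit case already show it. The extremal sums in its proof are modelled on Karlin's oscillating functions in a band, and the weight $\nu$ is twice the index of moment theory; see~\cite{KS} for both. Least squares fitting over the cone of all positive sums appears in~\cite{CE,Ru}.
\end{Remark}

We end with some terminology. A function $u$ \emph{oscillates} on $x_0<\dots<x_q$ with sign $\e=\pm1$ if $\e(-1)^iu(x_i)\ge0$ for all $i$. An \emph{alternant} of $f$ with sign $\e$ is an increasing list of nodes at which the residual $w_i(T_i-f(t_i))$ takes the values $\e E(f),-\e E(f),\dots$; its length is the number of nodes. We use the following fact without further mention:
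\begin{quote}
If $E(g)\le E(f)$, then $g-f$ oscillates on every alternant of $f$, with the sign of that alternant.
\end{quote}
If $E(f)=0$, every list of nodes is an alternant of either sign. If $E(f)>0$, the nodes where the error is attained split into maximal runs on which the residual has constant sign. We call these the \emph{blocks} of $f$. Their number is the length of the longest alternant.

\section{Rates and signs}\label{s_signs}

We first enlarge $\cE_m$ to the family that will turn out to be its closure. Lemma~\ref{l_descartes} extends Descartes' rule to this family; for finite rates it is the rule of generalized signs of~\cite{Br86}. Proposition~\ref{p_local} is the form of the alternation theorem that we need.

\begin{Definition}
A \emph{body} is a function $\gamma:\R\to\R$ such that $-\gamma'(t)=\sum_k p_k(t)e^{kt}$, a finite sum over distinct real numbers $k$ with nonzero real polynomials $p_k$. Each such $k$ is a \emph{rate} of multiplicity $\deg p_k+1$. It carries that many alternating signs, the last of which is the sign of the leading coefficient of $p_k$.

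A \emph{generalized sum} $g$ consists of a body $g^\circ$ and two lists of corrections, $\lambda_1,\dots,\lambda_l$ and $\rho_1,\dots,\rho_r$, with $l+r<n$. The lists may be empty, and trailing zeros are discarded. The values of $g$ at the nodes are those of $g^\circ$, with $\lambda_i$ added at $t_i$ and $\rho_i$ added at $t_{n+1-i}$. These $l+r$ nodes are the \emph{corrected} ones. We regard $-\infty$ as a rate of multiplicity $l$, with alternating signs that end with $\sign\lambda_l$. We regard $+\infty$ as a rate of multiplicity $r$, with alternating signs that begin with $-\sign\rho_r$.

The \emph{order} $N$ of $g$ is the sum of all multiplicities. We write $k_1(g)\le\dots\le k_N(g)$ for the rates and $s_1(g),\dots,s_N(g)$ for their signs.
\end{Definition}

Thus a constant has order $0$, a linear term has rate $0$, and a decay has sign $+1$. The proper sums are the bodies with $m$ simple nonzero rates.

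Generalized sums are subtracted by subtracting bodies and corrections. The order of $f-g$ is at most the sum of the two orders, with equality exactly when $f$ and $g$ have no common rate. In that case the rates of $f$ keep their signs in $f-g$, and those of $g$ reverse them.

We use two classical facts \cite[Part V, Chapter 1]{PS}. If $\gamma$ is a body of order $N\ge1$, then $\gamma'$ has at most $N-1$ real zeros. A nonzero sum $\sum c_je^{k_jt}$ with increasing $k_j$ has no more real zeros than $(c_j)$ has sign changes. In both statements zeros are counted with multiplicity.

\begin{Lemma}\label{l_descartes}
Let $u$ be a generalized sum of order $N$ with $u^\circ\ne0$. Suppose that $u$ oscillates on $q+1$ nodes with sign $\e$.
\begin{enumerate}
\item[(a)] We have $q\le N$.
\item[(b)] If $q=N$, these nodes include all the corrected ones, and $s_j(u)=(-1)^{j-1}\e$ for every $j$.
\item[(c)] If all rates of $u$ are finite and simple, its signs contain an alternating subsequence of length $q$ that begins with $\e$.
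\end{enumerate}
\end{Lemma}

\begin{proof}
Call the nodes $x_0<\dots<x_q$ and write $s_j=s_j(u)$, $k_j=k_j(u)$. Suppose first that $u=u^\circ$. We may assume $q\ge1$. Then $u$ is not constant, so $y=-u'$ vanishes identically on no interval. Since $\e(-1)^i(u(x_i)-u(x_{i+1}))\ge0$, there are points $\xi_i\in(x_i,x_{i+1})$ with $\e(-1)^iy(\xi_i)>0$. The signs of $y$ near $-\infty$ and $+\infty$ are $s_1$ and $s_N$. Hence $y$ has at least $q-1$ distinct zeros, and at least $q$ if $s_1=-\e$. This proves (a) and (c), and gives $s_1=\e$ in (b).

To finish (b), we show that $N-1$ distinct zeros of $y$ force alternating signs. These zeros are simple and there are no others, so $s_N=(-1)^{N-1}s_1$. If $N\ge2$, the function $k_Ny-y'$ is minus the derivative of a body with rates $k_1,\dots,k_{N-1}$ and signs $s_1,\dots,s_{N-1}$. It has $N-2$ distinct zeros by Rolle's theorem, so induction applies.

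In the general case, delete the corrected nodes from the list. The body $u^\circ$ has order $N-l-r$ and oscillates on the remaining nodes, which number at least $q+1-l-r$. This gives (a). If $q=N$, exactly $l+r$ nodes have been deleted, and the signs of $u^\circ$ alternate starting from $(-1)^l\e$. If $l>0$, then $\sign\lambda_l=(-1)^{l-1}\e$. Otherwise $u^\circ(t_l)=u(t_l)-\lambda_l$ would have the sign $(-1)^{l-1}\e$, and $u^\circ$ would oscillate on one node too many. Likewise $\sign\rho_r=(-1)^{N-r+1}\e$ if $r>0$. This proves (b).
\end{proof}

\begin{Corollary}\label{c_two}
Let $f$ and $g$ be generalized sums of order at most $m$ with $f^\circ\ne g^\circ$. Then $f-g$ cannot oscillate on $2m+2$ nodes. If it oscillates on $2m+1$ nodes with sign $\e$, then $f$ and $g$ have order $m$, they have no common rate, and the signs of $f-g$ alternate starting from $\e$.
\end{Corollary}

In particular, the values of a generalized sum of order at most $m$ determine its body, and therefore its corrections. We identify such a sum with its vector of values.

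For a list $\bk$ of $N$ real numbers, let $V(\bk)$ be the space of bodies whose rates, with their multiplicities, occur in $\bk$. It has dimension $N+1$.

\begin{Lemma}\label{l_haar}
Suppose that signs are prescribed on a finite subset of $\R$ and form at most $\dim V(\bk)$ runs. Then some $v\in V(\bk)$ takes those signs strictly.
\end{Lemma}

\begin{proof}
Choose $N$ distinct points: one between each two consecutive runs, and the rest to the right of the set. Some nonzero $v\in V(\bk)$ vanishes at all of them. Since $v$ has at most $N$ zeros counted with multiplicity, these are simple and there are no others. So $v$ or $-v$ works.
\end{proof}

We apply this lemma as follows. Let $E(f)>0$, and let $v$ have the sign of the residual on every block of $f$. If $f_\delta=f+\delta v+o(\delta)$ at the nodes, then $E(f_\delta)<E(f)$ for small $\delta>0$. When $f$ is a body with simple rates, the velocities $v$ obtained by varying its parameters form a space $V(\bk)$. A rate appears once in $\bk$ if only its coefficient varies, and twice if its coefficient is nonzero and the rate varies too.

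\begin{Proposition}\label{p_local}
Suppose that $f$ is a best approximation from $\cE_m$, or that $f$ is proper and no small change of its parameters lowers its error. Then every generalized sum $g$ of order at most $m$ with $E(g)\le E(f)$ satisfies $g^\circ=f$. If $f$ is proper, then $g=f$.
\end{Proposition}

\begin{proof}
Let $f$ have order $p$. Vary all its parameters, and add $m-p$ terms with new nonzero rates and small coefficients. The velocities form a space $V(\bk)$ of dimension $m+p+1$. By Lemma~\ref{l_haar}, $f$ must have an alternant of length $m+p+2$. Since $g-f$ oscillates on it and has order at most $m+p$, Lemma~\ref{l_descartes}(a) gives $g^\circ=f$. If $p=m$, the order of $g$ leaves no room for corrections.
\end{proof}

\section{Limit cases}\label{s_limit}

A \emph{limit case} is a generalized sum of order at most $m$ that is not a proper sum. Proposition~\ref{p_closure} justifies the name. We then introduce the sign test and show that a body which passes it can be improved.

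For a list $\bk=(k_1\le\dots\le k_m)$ in $[-\infty,\infty]$, let $U(\bk)\subset\R^n$ consist of the generalized sums whose rates, with their multiplicities, occur in $\bk$. It is a subspace of dimension $m+1$.

\begin{Proposition}\label{p_closure}
The subspace $U(\bk)$ depends continuously on $\bk$. Consequently:
\begin{enumerate}
\item[(a)] the closure $\overline{\cE}_m$ of $\cE_m$ in $\R^n$ is the set of generalized sums of order at most $m$;
\item[(b)] the limit cases form a closed set;
\item[(c)] if $g_p\in U(\bk_p)$ converges to a generalized sum $g$ of order $m$, then $\bk_p$ converges to the list of rates of $g$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Call a list \emph{regular} if its entries are distinct, finite and nonzero. Regular lists are dense, so it suffices to prove that $U(\bk')\to U(\bk)$ as $\bk'\to\bk$ through regular lists. Suppose that $\bk$ contains $-\infty$ exactly $l$ times and $+\infty$ exactly $r$ times. We split $U(\bk')$ into three summands.

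The first is spanned by $1$ and the functions $\int_0^te^{k_j's}\,ds$ with $l<j\le m-r$. Taking divided differences with respect to the rate, we see that it converges to $V(k_{l+1},\dots,k_{m-r})$.

The second is spanned by the $e^{k_j't}$ with $j\le l$. The Harish-Chandra--Itzykson--Zuber formula~\cite{IZ} states that
\[
\det\big(e^{k_j'x_i}\big)_{i,j\le l}
=c_l\prod_{i<j\le l}(k_j'-k_i')(x_j-x_i)\int\exp\Big(\sum_{i,j\le l}|q_{ij}|^2k_j'x_i\Big)\,dQ,
\]
where $c_l>0$ depends only on $l$, and $dQ$ is Haar measure on the unitary matrices $Q=(q_{ij})$ of size $l$. If $x_1<\dots<x_l$ are nodes, then $x_i\ge t_i$. Hence the ratio of this minor to the minor at $t_1,\dots,t_l$ is $O\big(\exp(k_l'\sum_i(x_i-t_i))\big)$. It tends to $0$ unless $x_i=t_i$ for all $i$. So the second summand converges to the span of the first $l$ coordinate vectors.

By symmetry, the third summand converges to the span of the last $r$ coordinate vectors. The three limits have direct sum $U(\bk)$, which proves continuity.

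Now $\cE_m$ is the union of the $U(\bk)$ over regular lists, and the set of limit cases is the union over the other lists, which form a compact set. This gives (a) and (b). In (c), every cluster point $\bk$ of $(\bk_p)$ satisfies $g\in U(\bk)$, so it is the list of rates of $g$.
\end{proof}

Thus $E$ attains its minimum both on $\overline{\cE}_m$ and on the limit cases. Also, on proper sums, convergence of the values is equivalent to convergence of the parameters, with the rates in increasing order.

\begin{Definition}\label{d_open}
A body $\gamma$ is \emph{open} if there are $l,r\in\{0,1\}$ and $\e=\pm1$ with the following properties. Omit the first $l$ and the last $r$ observations, and let $h$ be the error of $\gamma$ on the remaining dataset.
\begin{enumerate}
\item[(O1)] The order of $\gamma$ is $m-l-r$. Each polynomial $p_k$ in $-\gamma'=\sum p_k(t)e^{kt}$ is either constant, or of degree $1$ with leading coefficient of sign $-\e$.
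\item[(O2)] On the remaining dataset, the longest alternant of $\gamma$ has length $2m+1-l-r$ and sign $(-1)^l\e$.
\item[(O3)] At each omitted node, $\e\,w_i(T_i-\gamma(t_i))<h$.
\end{enumerate}
\end{Definition}

\begin{Proposition}\label{p_open}
If $\gamma$ is open, then some element of $\overline{\cE}_m$ has error less than $h$.
\end{Proposition}

\begin{proof}
Put $p=m-l-r$. Since $n\ge2m+2$, (O2) forces $h>0$, and $\gamma$ has $2p+1+l+r$ blocks on the remaining dataset. Set aside the first $l$ and the last $r$ blocks, which have sign $-\e$. The other $2p+1$ blocks begin with sign $\e$.

Let $\bk$ list the rates of $\gamma$ with doubled multiplicities. Lemma~\ref{l_haar} gives $v\in V(\bk)$ with the signs of these $2p+1$ blocks. By Lemma~\ref{l_descartes}, $v$ has order $2p$ and its signs alternate starting from $\e$. All its multiplicities are even, so every polynomial in $-v'$ has leading coefficient of sign $-\e$.

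We claim that there are bodies $\gamma_\delta=\gamma+\delta v+o(\delta)$ of order at most $p$, for small $\delta>0$. For the constant term and the simple rates, we vary the parameters as usual. A term $(c+dt)e^{kt}$ of $-\gamma'$ with $d\ne0$ is treated as in~\cite{Br86}. It is the value at $\tau=0$ of
\[
e^{kt}\Big(c\cosh(t\sqrt\tau)+d\,\frac{\sinh(t\sqrt\tau)}{\sqrt\tau}\Big),
\]
which is analytic in $\tau$ and has the real rates $k\pm\sqrt\tau$ for $\tau>0$. At $\tau=0$, its derivatives with respect to $c,d,k,\tau$ are $e^{kt}$ times
\[
1,\qquad t,\qquad ct+dt^2,\qquad ct^2/2+dt^3/6 .
\]
These span the cubics. The cubic in $-v'$ has leading coefficient of the same sign $-\e$ as $d$, so the required velocity of $\tau$ is positive. This proves the claim.

If $l=1$, (O3) lets us choose $\lambda$ of sign $-\e$ with $w_1|T_1-\gamma(t_1)-\lambda|<h$. Take $z$ strictly between the first two blocks, and add to $\gamma_\delta$ the exponential
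\[
\lambda\,\delta^{(t-t_1)/(z-t_1)} .
\]
It equals $\lambda$ at $t_1$ and tends to $0$ at the other nodes as $\delta\to0$. On the first block it has the sign of the residual and dominates $\delta$. On the later blocks it is $o(\delta)$. If $r=1$, add the symmetric term at the right end.

The resulting body has order at most $m$. For small $\delta$, all its residuals are less than $h$ in absolute value.
\end{proof}

\section{General datasets}\label{s_general}

We now prove the converse for best limit cases. Lemma~\ref{l_snakes} studies the sums that beat every limit case and confines their rates to disjoint intervals. Proposition~\ref{p_necessary} follows the endpoints of these intervals up to the error of the best limit cases. Theorem~\ref{t_main} then gathers the results.

In the next two statements we assume that $\cE_m$ contains a proper best approximation $f^*$. We write $s_j=s_j(f^*)$, and $h_0$ for the least error of a limit case. By Proposition~\ref{p_local}, $h_0>E(f^*)$.

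\begin{Lemma}\label{l_snakes}
Let $E(f^*)<h<h_0$. Put $\Omega=\{f\in\cE_m:E(f)<h\}$ and $K_j^h=\{k_j(f):f\in\Omega\}$. Then $K_1^h<\dots<K_m^h$ are disjoint open intervals that do not contain $0$.

For each $\e=\pm1$ there is a proper sum $f_\e$ with error $h$ and an alternant of length $2m+1$ and sign $\e$. Its rate $k_j(f_\e)$ is the right endpoint of $K_j^h$ if $s_j=\e$, and the left endpoint otherwise.
\end{Lemma}

\begin{proof}
The set $X=\{f\in\overline{\cE}_m:E(f)\le h\}$ is compact and consists of proper sums, and $\Omega$ is open in the parameter space. On the closure of a component of $\Omega$, the error attains a minimum. This minimum is less than $h$, so it is attained in the component itself. By Proposition~\ref{p_local}, the minimizer is $f^*$. Hence $\Omega$ is connected. Its elements therefore have the signs $s_j$, and each $K_j^h$ is an open interval without $0$. Proposition~\ref{p_local} also shows that a sum of error $h$ can be improved by arbitrarily small changes, so $X=\overline\Omega$.

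Fix $t_0<t_1$, and let $f_\e$ minimize $\e f(t_0)$ over $X$. Its error is $h$, since otherwise we could change its constant term. Prescribe the sign $-\e$ at $t_0$, and the sign of the residual on the blocks of $f_\e$. If these signs formed at most $2m+1$ runs, Lemma~\ref{l_haar} would give a change of parameters that lowers both the error and $\e f(t_0)$. So there are at least $2m+2$ runs. Those after the first provide the required alternant.

For $f\in\Omega$, Corollary~\ref{c_two} shows that $f$ and $f_\e$ have no common rate, and that the signs of $f-f_\e$ alternate starting from $\e$. So $K_j^h$ contains no rate of $f_\e$. Since $f_\e\in\overline\Omega$, the rate $k_j(f_\e)$ is an endpoint of $K_j^h$. If $f\in\Omega$ is close to $f_\e$, then $k_j(f)$ and $k_j(f_\e)$ occupy the places $2j-1$ and $2j$, in some order, among the rates of $f-f_\e$. The rate $k_j(f)$ comes first exactly when its sign $s_j$ is $\e$. This identifies the endpoint.

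Thus $K_j^h$ has endpoints $k_j(f_{1})$ and $k_j(f_{-1})$, and it is a component of the complement of the rates of $f_{1}$ and $f_{-1}$. The midpoints increase strictly with $j$, so these components are distinct and ordered.
\end{proof}

\begin{Proposition}\label{p_necessary}
Every limit case of error $h_0$ has an open body.
\end{Proposition}

\begin{proof}
The intervals $K_j^h$ grow with $h$. Their unions $K_1<\dots<K_m$ are therefore disjoint open intervals without $0$, and $k_j(f^*)\in K_j$.

Let $h\uparrow h_0$ along a sequence for which each $f_\e$ keeps the same alternant and converges to some $g_\e\in\overline{\cE}_m$. Then $E(g_\e)=h_0$, and $g_\e$ has an alternant of length $2m+1$ and sign $\e$. We have $g_\e^\circ\ne f^*$, because equality would force $g_\e=f^*$. So Corollary~\ref{c_two} applies to $f^*-g_\e$, and $g_\e$ has order $m$. By Proposition~\ref{p_closure}(c),
\begin{equation}\label{e_ends}
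k_j(g_\e)=\sup K_j\ \text{ if } s_j=\e,\qquad k_j(g_\e)=\inf K_j\ \text{ if } s_j=-\e .
\end{equation}
Hence $k_j(f^*)$ and $k_j(g_\e)$ occupy the places $2j-1$ and $2j$, in some order, among the rates of $f^*-g_\e$. The signs at these places are opposite, so $s_j(g_\e)=s_j$.

\smallskip\noindent\emph{The body of $g_\e$ is open.}
By \eqref{e_ends}, $k_j(g_\e)=k_{j+1}(g_\e)$ requires $s_j=\e$ and $s_{j+1}=-\e$. So a multiple rate is double and its last sign is $-\e$. Also by \eqref{e_ends}, only $k_1(g_\e)$ can be $-\infty$, and then $s_1=-\e$. Only $k_m(g_\e)$ can be $+\infty$, and then $s_m=\e$. Thus the multiplicities $l,r$ of $-\infty,+\infty$ lie in $\{0,1\}$, condition (O1) holds, and every correction has sign $-\e$.

By Lemma~\ref{l_descartes}(b), the alternant of $g_\e$ contains the corrected nodes. Deleting them, we see that $g_\e^\circ$ has error $h_0$ on the remaining dataset, with an alternant of length $2m+1-l-r$ and sign $(-1)^l\e$. There is no longer one, because $f^*-g_\e^\circ$ would oscillate on it and has order $2m-l-r$. This is (O2). At a corrected node the residual of $g_\e$ is $\e h_0$ and the correction has sign $-\e$, which gives (O3).

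\smallskip\noindent\emph{No other body occurs.}
Let $g$ be a limit case of error $h_0$, and suppose that $g^\circ$ differs from both $g_1^\circ$ and $g_{-1}^\circ$. By Corollary~\ref{c_two}, $g$ has order $m$ and shares no rate with $g_\e$, and the signs of $g-g_\e$ alternate starting from $\e$.

Let $M(x)$ count the rates of $g$ below $x$, with multiplicity. In $g-g_\e$, the rate $k_j(g_\e)$ has place $j+M(k_j(g_\e))$ and sign $-s_j$. Therefore
\[
-s_j=\e\,(-1)^{\,j-1+M(k_j(g_\e))}\qquad(\e=\pm1).
\]
So $M$ has different parities at the two endpoints of $K_j$, and $g$ has a rate in $K_j$. This holds for every $j$. Hence $g$ has $m$ distinct finite nonzero rates and is proper, a contradiction.
\end{proof}

\begin{Theorem}\label{t_main}
Let $(\ft,T)$ be any dataset with $n\ge2m+2$, and let $g$ be any limit case of least error.
\begin{enumerate}
\item If $g^\circ$ is open, there is exactly one best approximation from $\cE_m$. It is proper, and its error is less than $E(g)$.
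\item If $g^\circ$ is not open, then $\inf_{\cE_m}E=E(g)$. This infimum is attained if and only if $g^\circ\in\cE_{m-1}$ and $E(g^\circ)=E(g)$. In that case $g^\circ$ is the only best approximation.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $g^\circ$ be open, with $l,r,h$ as in Definition~\ref{d_open}. The alternant in (O2) has more than $m$ nodes, while $g$ has at most $m$ corrected nodes. So $h\le E(g)$. By Proposition~\ref{p_open}, the minimum of $E$ on $\overline{\cE}_m$ is less than $E(g)$. It is therefore attained at a proper sum, which is unique by Proposition~\ref{p_local}.

If $g^\circ$ is not open, Proposition~\ref{p_necessary} excludes a proper best approximation. So the minimum on $\overline{\cE}_m$ is attained at a limit case and equals $E(g)$. If some $f\in\cE_m$ attains it, then $f\in\cE_{m-1}$, and $g^\circ=f$ by Proposition~\ref{p_local}. The converse is clear.
\end{proof}

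\section{Sums of decays}\label{s_decays}

For decays, the minimization over the limit cases can be replaced by a convex problem. Lemmas~\ref{l_block} and~\ref{l_ladder} treat rates in a compact interval, in the spirit of the theory of positive sums in~\cite{Br67,Br86}. Lemmas~\ref{l_alpha} and~\ref{l_dual} deal with the rate $-\infty$. They lead to Theorem~\ref{t_convex}, from which we derive the $m$-term version of the theorem of~\cite{CFA}.

\subsection{A convex problem}

For real $k$, put
\[
\varphi_k(t)=\int_t^{t_n}e^{ks}\,ds\Big/\int_{t_1}^{t_n}e^{ks}\,ds .
\]
Let $\varphi_{-\infty}$ be the generalized sum with body $0$ and the single correction $\lambda_1=1$. The values of $\varphi_k$ at the nodes are continuous in $k\in[-\infty,0]$. For $-\infty\le\alpha<0$, let $\cC_\alpha$ be the convex cone of finite sums
\[
g=b+\sum_j c_j\varphi_{k_j},\qquad b\in\R,\quad c_j>0,\quad k_j\in[\alpha,0]\text{ distinct}.
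\]
The \emph{index} $\ind g$ in $\cC_\alpha$ counts $2$ for each rate in $(\alpha,0)$ and $1$ for each rate in $\{\alpha,0\}$. We write $\cC=\cC_{-\infty}$; this cone contains every $\cD_m$.

Since $b=g(t_n)$ and $\sum c_j=g(t_1)-g(t_n)$, bounded values give bounded coefficients. By Carath\'eodory's theorem, $n$ terms suffice to produce any value vector of $\cC_\alpha$. So best approximations exist in $\cC_\alpha$. \emph{We fix a best approximation $G$ from $\cC$ of least index, and put $\nu=\ind G$.} Neither depends on $m$.

In the next two lemmas $\alpha$ is finite. Put $\sigma(g)=1$ if $\alpha$ is a rate of $g$, and $\sigma(g)=-1$ otherwise. We say that $g\in\cC_\alpha$ is \emph{locked} if it has an alternant of length $\ind g+2$ and sign $\sigma(g)$.

\begin{Lemma}\label{l_block}
If $f,g\in\cC_\alpha$ and $f-g$ oscillates on $\ind g+2$ nodes with sign $\sigma(g)$, then $f=g$. In particular, a locked element is a best approximation from $\cC_\alpha$.
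\end{Lemma}

\begin{proof}
Let $g$ have $p$ rates in $(\alpha,0)$, and suppose that $f\ne g$. By Lemma~\ref{l_descartes}(c), the signs of $f-g$ contain an alternating subsequence of length $\ind g+1$ that begins with $\sigma(g)$. It begins with $+$ if $\alpha$ is a rate of $g$, it ends with $+$ if $0$ is a rate of $g$, and in every case it has $p+1$ minus signs. A minus sign can only occur at a rate of $g$. So $g$ has $p+1$ rates in $(\alpha,0)$, a contradiction.
\end{proof}

Let $\cM_{2m}$ consist of the elements of $\cC_\alpha$ with at most $m$ rates, and $\cM_{2m-1}$ of those with at most $m-1$ nonzero rates. The elements of $\cM_d$ have index at most $d$. By the bounds above, both families contain best approximations.

\begin{Lemma}\label{l_ladder}
Let $d\in\{2m-1,2m\}$, and let $g$ be a best approximation from $\cM_d$ that is not locked. Then $\ind g=d$, and the longest alternant of $g$ has length $d+2$ and sign $-\sigma(g)$.
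\end{Lemma}

\begin{proof}
Put $q=\ind g$. Since $g$ is not locked, $E(g)>0$. Varying the constant, the coefficients and the rates in $(\alpha,0)$ gives a space of velocities $V=V(\bk)$ of dimension $q+1$. By Lemma~\ref{l_haar}, $g$ has at least $q+2$ blocks. As $g$ is not locked, it has exactly $q+2$, and the first has sign $-\sigma(g)$. It remains to exclude $q<d$.

If $q<d$, one further one-sided change is possible inside $\cM_d$:
\begin{itemize}
\item if $g$ has fewer than $m$ rates, add a new term, with rate $0$ if $g$ lacks that rate and with a new rate in $(\alpha,0)$ otherwise;
\item if $g$ has $m$ rates, then either $\alpha$ is one of them, or $d=2m$ and $0$ is one of them; move that rate into $(\alpha,0)$.
\end{itemize}
Let $u$ be the velocity of this change. Then $V+\R u$ is a space $V(\bk')$ of dimension $q+2$. Each $v+\mu u$ with $v\in V$ and $\mu\ge0$ is the initial velocity of a curve in $\cM_d$ that starts at $g$.

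By Lemma~\ref{l_haar}, some $v+\mu u$ has the sign of the residual on every block. If $\mu\ge0$, the corresponding curve lowers the error, which is impossible. If $\mu<0$, the curve with velocity $-(v+\mu u)$ contains some $f\neq g$ such that $f-g$ oscillates on $q+2$ nodes with sign $\sigma(g)$. This contradicts Lemma~\ref{l_block}.
\end{proof}

\begin{Lemma}\label{l_alpha}
If $\nu\ge2m$, there is a finite $\alpha$ such that no element of $\cC_\alpha$ of index less than $2m$ is locked.
\end{Lemma}

\begin{proof}
Otherwise, by Lemma~\ref{l_block}, each $\cC_\alpha$ with $\alpha$ finite contains a best approximation of index less than $2m$. As $\alpha\to-\infty$ their errors tend to $E(G)$, because $\varphi_\alpha\to\varphi_{-\infty}$. Along a subsequence, the constants, the coefficients and the rates converge, the latter in $[-\infty,0]$. A rate equal to $\alpha$ or $0$ tends to $-\infty$ or $0$, so the index cannot increase in the limit. The limit is a best approximation from $\cC$ of index less than $2m$, a contradiction.
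\end{proof}

\begin{Lemma}\label{l_dual}
For $H\in\cC$, consider the following condition:
\begin{itemize}
\item[$(*)$] $H$ has an alternant of length $\ind H^\circ+2$ and sign $-1$, which omits $t_1$ if $H\ne H^\circ$.
\end{itemize}
If $(*)$ holds, then $H$ is a best approximation from $\cC$, and every best approximation from $\cC$ has body $H^\circ$. Conversely, a best approximation $H$ satisfies $(*)$ whenever $E(H)>0$ or $\ind H\le n-2$.
\end{Lemma}

\begin{proof}
Assume $(*)$, and let $F\in\cC$ satisfy $E(F)\le E(H)$. Then $F-H$ oscillates on the alternant with sign $-1$. So does $F^\circ-H^\circ$: if $t_1$ belongs to the alternant, then $H=H^\circ$ and $F^\circ(t_1)\le F(t_1)$. Lemma~\ref{l_block}, with $\alpha$ below all the finite rates involved, gives $F^\circ=H^\circ$. Thus $F$ and $H$ agree at the second node of the alternant, and $E(F)=E(H)$.

Conversely, let $H$ be a best approximation. If $E(H)=0$ and $\ind H\le n-2$, there are enough nodes for $(*)$ to hold trivially. Suppose that $E(H)>0$, and separate the value vectors of $\cC$ from the open ball of radius $E(H)$ about $T$. This gives $y\in\R^n\setminus\{0\}$ such that $H$ maximizes $y\cdot x$ over the cone and minimizes it over the closed ball.

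The minimality says that the residual of $H$ at $t_i$ is $E(H)\sign y_i$ whenever $y_i\ne0$. The maximality gives $\sum y_i=0$ and $y\cdot\varphi_k\le0$ for $k\in[-\infty,0]$, with equality at the rates of $H$. In particular, $y_1=0$ if $H\ne H^\circ$. For $-\infty<k<0$ we have
\[
L(k):=\sum_i y_ie^{kt_i}=(e^{kt_1}-e^{kt_n})\,y\cdot\varphi_k\le0 .
\]
So $L$ has a multiple zero at each rate of $H$ in $(-\infty,0)$. Also $L(0)=0$, and $L'(0)=-(t_n-t_1)\,y\cdot\varphi_0$ vanishes if $0$ is a rate of $H$. Hence $L$ has at least $\ind H^\circ+1$ zeros, and $y$ has at least that many sign changes. The first nonzero entry of $y$ is negative, because $L\le0$ near $-\infty$. This gives $(*)$.
\end{proof}

So, when $E(G)>0$, one obtains $G$ from any solution of the convex problem by dropping the term $\varphi_{-\infty}$ if doing so does not increase the error.

\begin{Theorem}\label{t_convex}
Let $(\ft,T)$ be any dataset with $n\ge2m+2$.
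\begin{enumerate}
\item If $\nu\ge2m$, there is exactly one best approximation from $\cE_m$. It is proper and belongs to $\cD_m$.
\item If $\nu<2m$, then $\inf_{\cD_m}E=E(G)$. This infimum is attained if and only if neither $0$ nor $-\infty$ is a rate of $G$. In that case $G$ is the only best approximation from $\cD_m$.
\end{enumerate}
\end{Theorem}

\begin{proof}
If $\nu\ge2m$, take $\alpha$ from Lemma~\ref{l_alpha} and a best approximation $f$ from $\cM_{2m}$. Its index is $2m$: this follows from the choice of $\alpha$ if $f$ is locked, and from Lemma~\ref{l_ladder} if it is not. So $f$ has $m$ rates in $(\alpha,0)$, and every small change of its parameters stays in $\cM_{2m}$. Proposition~\ref{p_local} gives the first assertion.

If $\nu<2m$, then $G$ has at most $m$ rates, since at most two rates count $1$. Moving its limiting rates into $(-\infty,0)$, we see that $G$ is a limit of elements of $\cD_m$. So the infimum is $E(G)$. If $f\in\cD_m$ attains it, Lemma~\ref{l_dual} gives $f=G^\circ$. The minimality of the index then gives $G=G^\circ=f$. Conversely, if $G$ has no limiting rate, then $G\in\cD_m$.
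\end{proof}

In particular, within the range $2m+2\le n$, if there is no best approximation from $\cD_m$ for some $m$, there is none for any larger $m$.

\subsection{Admissible datasets}

\begin{Definition}\label{d_adm}
A dataset is \emph{$m$-admissible} if there is a function
\[
\gamma(t)=b-ct+\sum_{j=1}^{m-1}a_je^{k_jt},\qquad c>0,\quad a_j>0,\quad k_1<\dots<k_{m-1}<0,
\]
whose longest alternant has length $2m+1$ and sign $+1$. We also consider this condition:
\begin{itemize}
\item[$\spadesuit_m$] Some $\psi\in\cD_{m-1}$ has an alternant of length $2m$ and sign $-1$ on the dataset without its first observation, and $w_1(T_1-\psi(t_1))$ exceeds the error of $\psi$ on that dataset.
\end{itemize}
\end{Definition}

For $m=1$ and unit weights, the first condition is the admissibility of~\cite{CFA}. The second says that $T_1>\max_{i\ge2}T_i$ and that this maximum appears after a minimum, which is $\spadesuit$ for admissible data.

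\begin{Theorem}\label{t_spade}
Let $n\ge2m+2$. Then $\nu\ge2m$ if and only if $(\ft,T)$ is $m$-admissible and $\spadesuit_m$ fails. Moreover, an $m$-admissible dataset has a best approximation from $\cE_m$ if and only if $\spadesuit_m$ fails.
\end{Theorem}

\begin{proof}
If $\spadesuit_m$ holds, then $\psi+(T_1-\psi(t_1))\varphi_{-\infty}$ satisfies $(*)$ and has index less than $2m$. So $\nu<2m$.

If $\nu\ge2m$, take $\alpha$ from Lemma~\ref{l_alpha} and a best approximation $\gamma$ from $\cM_{2m-1}$. It is not locked. By Lemma~\ref{l_ladder} it has index $2m-1$, so its rates are $0$ and $m-1$ numbers in $(\alpha,0)$. The same lemma gives the alternant required in Definition~\ref{d_adm}.

Now suppose that the dataset is $m$-admissible, with $\gamma$ as in Definition~\ref{d_adm}, and that $\nu<2m$. We show that $\spadesuit_m$ holds. If $G^\circ=\gamma$, then $G=\gamma$ because $\nu<2m$. Lemma~\ref{l_dual} would then give $\gamma$ an alternant of length $2m+1$ and sign $-1$, which it does not have. So $G^\circ\ne\gamma$.

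Since $E(G)\le E(\gamma)$ and $G$ has order at most $m$, Corollary~\ref{c_two} shows that $G$ has $m$ rates, none of them $0$. As $\nu<2m$, one of them is $-\infty$. Thus $\psi=G^\circ$ belongs to $\cD_{m-1}$ and has index $2m-2$. By Lemma~\ref{l_dual}, on the dataset without its first observation $\psi$ has error $E(G)$ and an alternant of length $2m$ and sign $-1$. By the minimality of the index, $w_1|T_1-\psi(t_1)|>E(G)$. Finally,
\[
w_1(T_1-\psi(t_1))>w_1(T_1-G(t_1))\ge-E(G),
\]
so this residual is greater than $E(G)$. This proves $\spadesuit_m$ and the first assertion.

For the second, let the dataset be $m$-admissible. If $\spadesuit_m$ fails, then $\nu\ge2m$ and Theorem~\ref{t_convex} provides a best approximation. Conversely, let $f\in\cE_m$ be a best approximation. Then $f\ne\gamma$, and $E(f)\le E(\gamma)$ because $\gamma\in\overline{\cE}_m$. By Corollary~\ref{c_two}, the $2m$ signs of $f-\gamma$ are $+,-,\dots,+,-$, and $\gamma$ supplies all the minus signs. So each rate of $f$ has sign $+1$ and lies below a rate of $\gamma$. Hence $f$ is a proper element of $\cD_m$, of index $2m$. If $\nu<2m$, Theorem~\ref{t_convex} would give $f=G$, which is absurd. So $\nu\ge2m$ and $\spadesuit_m$ fails.
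\end{proof}

\begin{Remark}
The changes $t\mapsto-t$ and $T\mapsto-T$ carry Theorems~\ref{t_convex} and~\ref{t_spade} to the other three families in which all the $a_j$ share one sign and all the $k_j$ share one sign.
\end{Remark}

\section{Examples}\label{s_examples}

We illustrate the criteria with three datasets, all with $\ft=(0,1,\dots,5)$ and unit weights.

\subsection{A double rate}

Let $m=2$, $\gamma(t)=32\,t\,2^{-t}$ and
\[
T=(0,16,16,12,8,5)+\eta\,(1,-1,1,-1,1,0),\qquad\eta\ne0 .
\]
The first vector lists the values of $\gamma$. For small $|\eta|$, $\gamma$ is the best limit case. Indeed, by Proposition~\ref{p_closure}(c), the limit cases near $\gamma$ have the form $b+(c+dt)e^{kt}$ with nearby parameters. If such a $g\ne\gamma$ had error at most $|\eta|$ for arbitrarily small $\eta$, the normalized differences $g-\gamma$ would accumulate at a nonzero body of order at most $3$ that oscillates on five nodes. This contradicts Lemma~\ref{l_descartes}.

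Since $-\gamma'=32(t\log2-1)2^{-t}$, condition (O1) requires $l=r=0$ and $\e=-1$, while (O2) requires $\e=\sign\eta$. By Theorem~\ref{t_main}, a best approximation from $\cE_2$ exists for small $\eta<0$ and does not exist for small $\eta>0$.

\subsection{One decay, but not two}

Let $T=(40,16,7,5,1,2)$ and $\psi(t)=32\cdot2^{-t}$. The residuals of $\psi$ are $(8,0,-1,1,-1,1)$, so $\spadesuit_2$ holds. By Lemma~\ref{l_dual}, $\psi+8\varphi_{-\infty}$ is a best approximation from $\cC$, and all the others have body $\psi$. Since $\psi$ itself is not one of them, $\nu=3$. By Theorem~\ref{t_convex}, there is a best approximation from $\cD_1$ and none from $\cD_2$.

\subsection{Two exponentials, but not one}

With mixed signs, existence can fail for one value of $m$ and hold for the next. Let $T$ list the values of $3\cdot4^{-t}-2\cdot2^{-t}$, so that the fit is exact for $m=2$. Here $T_1$ is the greatest value, $T_3$ the least and $T_6$ the second greatest. Every element of $\overline{\cE}_1$ is monotonic on the nodes, so its error is at least $(T_6-T_3)/2$. The constant $(T_3+T_6)/2$, corrected at $t_1$, attains this bound. Its body is not open and has a larger error. By Theorem~\ref{t_main}, there is no best approximation for $m=1$.

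\end{document}
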